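\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Nonsmooth Frank-Wolfe without a Norm:\\ Exact Rates from Uniform Affine Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On smooth problems the Frank-Wolfe method (FW) uses no norm, so its guarantee holds in whichever norm suits the problem best. The standard nonsmooth variants give this up and work in a norm chosen in advance. We determine what can be achieved without that choice.

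We propose a variant of FW that averages its past subgradients and vertices with harmonic weights. It is affine invariant and uses no smoothing. After $T$ linear minimizations its error is at most $(\pi+o(1))GR/\ln T$, where the Lipschitz constant $G$ and the radius $R$ are measured in the best Euclidean norm. This is optimal, including the constant $\pi$, even among randomized methods that know the whole objective. More generally, we give the optimal rate for every degree of smoothness as an explicit function of the uniform affine approximation error of the objective. Finally, we show that separable objectives escape the lower bound. For them, the method of Cheung and Li with a new rule for its neighborhoods attains $O(GR/\sqrt T)$ in the best Euclidean norm, with no parameters.
\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
f^*=\min_{x\in\D}f(x),
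\end{equation}
where $f:\R^n\to\R$ is convex and the compact convex set $\D$ is accessed through a linear minimization oracle, $\LMO(g)\in\arg\min_{s\in\D}\ip{g}{s}$. A leading example is sparse and low-rank matrix estimation. There $\D$ is a trace norm ball, $f$ contains an entrywise $\ell_1$ term, and an oracle call costs one pair of singular vectors.

For smooth $f$, FW asks its user for no geometric information. For nonsmooth $f$, the usual remedy is to pick a Euclidean norm and to smooth or regularize in it. This gives error $O(GR/\sqrt T)$ after $T$ calls, with $G$ and $R$ measured in the chosen norm. A linear change of variables can make $GR$ arbitrarily large, and the best norm depends on the set $\D$, which is seen only through the oracle.

Cheung and Li \cite{CL} proposed to remove the choice of smoothing. Their method, FWUA, gives the oracle the best uniform affine approximation of $f$ on a neighborhood whose size is read off the FW steps. They treat separable $f$, and their bound grows with the dimension. Their work raises a basic question: \emph{can a nonsmooth FW method, told nothing about the geometry, do as well as one that is given the best Euclidean norm?}

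We answer this question, and the answer turns on separability.
\begin{itemize}
\item For general Lipschitz $f$, a dimension-free guarantee is possible, but its cost is exponential. To reach accuracy $\epsilon$, the number of calls that is necessary and sufficient is $\exp((\pi+o(1))GR/\epsilon)$, compared with order $(GR/\epsilon)^2$ when the norm is given (Theorems \ref{thm:lip} and \ref{thm:lower}).
\item The uniform affine approximation error takes over the role of the curvature constant. It determines the optimal rate up to an absolute constant, across the whole range from Lipschitz to smooth (Theorems \ref{thm:mod} and \ref{thm:lower}).
\item For separable $f$, nothing is lost. With one neighborhood size per entry, FWUA attains the optimal rate for the best Euclidean norm and for every degree of smoothness at once (Theorem \ref{thm:sep}).
\end{itemize}
All proofs are in the supplementary material.

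\section{Background}
\subsection{Frank-Wolfe and Affine Invariance}
FW iterates $x_{t+1}=x_t+\alpha_t(\LMO(\nabla f(x_t))-x_t)$ with $\alpha_t=2/(t+2)$. It is \emph{affine invariant}: applying an invertible affine map to the problem and its oracles applies the same map to the output \cite{Jaggi}. If $\nabla f$ is H\"older continuous with exponent $\nu\in(0,1]$, the error is $O(T^{-\nu})$. With subgradients in place of gradients, the method can fail to converge \cite{Nesterov}.

For us, a \emph{method} is any procedure, possibly randomized, that makes at most $T$ adaptive LMO calls with arbitrary vectors and returns a point. Our lower bounds allow the method to know $f$ completely. A \emph{Euclidean norm} $\norm{\cdot}$ is any norm induced by an inner product, $\norm{\cdot}_*$ is its dual, and $\norm{\cdot}_2$ is the standard one. The letters $c$ and $C$, without subscripts, denote positive absolute constants that may change from line to line.

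\subsection{Existing Work}
Smoothing in a fixed norm is used in \cite{Lan,Argyriou,Yurtsever}. The method of \cite{Thek} needs $O((GR/\epsilon)^2)$ subgradients and LMO calls, which matches the lower bound of \cite{Lan}. For H\"older gradients, sliding improves the rate from $T^{-\nu}$ to $T^{-(1+3\nu)/4}$ \cite{OS}. All of these methods are given the norm. The recent first-order rates for mismatched pairs of norms \cite{Bullins} also concern a prescribed geometry.

Other approaches use more information about $\D$. The methods of \cite{White,Ravi} replace the linear subproblem by a nonlinear one. The affine invariant method of \cite{AGJ} builds a norm and a prox function from a description of $\D$. Cutting plane methods can be affine invariant, but their complexity is polynomial in $n$.

The closest results concern games with best-response oracles. The double oracle method of \cite{Assos} uses only payoffs, and its iteration count is exponential in a sequential fat-shattering dimension divided by $\epsilon^2$. Specialized to \eqref{eq:problem}, this gives $\exp(O((GR/\epsilon)^4))$ calls. In \cite{HK}, best-response oracles are shown to require a number of calls polynomial in the number of actions, which is exponential in the usual complexity parameter. That lower bound is for a combinatorial model in which the payoffs are hidden. In our model the objective is public and every vector is an admissible query.

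We use several known ideas. The view of FW as a game is developed in \cite{AW}, and evaluating subgradients at running averages appears in \cite{NS,Cutkosky}. The link between the Hilbert matrix and triangular truncation goes back to \cite{KP}, and the constant $1/\pi$ can be found in \cite{Mathias}. The square-root factorization of the triangular matrix is also known; see \cite{FHU}. Hiding nearly orthogonal directions from a randomized method is a standard technique \cite{WS}. Our rule for the neighborhoods of FWUA follows AdaGrad \cite{DHS}, and its analysis is related to \cite{FRS}.

\subsection{Measuring the quality of linear approximations}
The curvature constant measures the error of tangent approximations, and it is infinite for typical nonsmooth functions. The approximations of \cite{CL} suggest a substitute.

\begin{definition}\label{def:class}
The \textbf{uniform affine approximation error} of $f$ in the norm $\norm{\cdot}$ is
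\[
E(r)=\sup_{x\in\R^n}\ \min_{\ell\text{ affine}}\ \max_{\norm{y-x}\le r}\abs{f(y)-\ell(y)}.
\]
A \textbf{modulus} is a nondecreasing function $\omega:(0,1]\to(0,\infty)$ such that $\omega(r)/r$ is nonincreasing. The class $\Cl(\omega)$ consists of the pairs $(f,\D)$, in all dimensions, for which \emph{some} Euclidean norm satisfies $\operatorname{diam}\D\le1$ and $E(r)\le r\omega(r)$ for $0<r\le1$.
\end{definition}

A constant $\omega$ describes Lipschitz functions, up to a linear term. The modulus $r^\nu$ describes H\"older gradients, and a quadratic loss plus an $\ell_1$ term has a modulus of the form $A+Br$. These identifications follow from the next lemma.

\begin{lemma}\label{lem:slopes}
Fix a norm and a modulus $\omega$.
\begin{enumerate}
\item[(a)] If $E(r)\le r\omega(r)$ and $\norm{y-z}\le r\le1$, then $\norm{g-g'}_*\le8\omega(r)$ for all $g\in\partial f(y)$ and $g'\in\partial f(z)$.
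\item[(b)] If $f$ is differentiable and $\norm{\nabla f(y)-\nabla f(z)}_*\le\omega(\norm{y-z})$ whenever $0<\norm{y-z}\le1$, then $E(r)\le r\omega(r)$ for $0<r\le1$.
\end{enumerate}
\end{lemma}

We will show that the optimal error on $\Cl(\omega)$ after $T$ calls is, up to absolute constants,
\begin{equation}\label{eq:rate}
\epsilon_T(\omega)=\Biggl(\sum_{j=0}^{J}\frac{j+1}{\omega(2^{j-J})^2}\Biggr)^{-1/2},\qquad J=\lfloor\log_2T\rfloor.
\end{equation}
The term $j=0$ alone gives the classical FW rate, of order $\omega(1/T)$. The other terms measure what can be gained by remembering about $2^j$ steps.

\section{Frank-Wolfe with Harmonic Memory}
\subsection{Memory Kernels}
A \emph{kernel} is a probability vector $a=(a_0,\dots,a_{N-1})$ with $a_0>0$. We put $a_k=0$ for all other integers $k$, and $A_k=a_0+\dots+a_k$. Algorithm \ref{alg:fwm} uses the kernel twice. The oracle receives an average of past subgradients. Each vertex then enters the iterate gradually, receiving the share $a_k$ of its weight after $k$ steps.

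\begin{algorithm}[h]
\caption{Frank-Wolfe with Memory (\textbf{FWM})}\label{alg:fwm}
\begin{algorithmic}[1]
\REQUIRE $x_0\in\D$, iteration count $T$, kernel $a$, initial weight $w\ge0$
\FOR{$t=1,\dots,T$}
\STATE Take any $g_{t-1}\in\partial f(x_{t-1})$.
\STATE $s_t\gets\LMO\bigl(\sum_k a_kg_{t-1-k}\bigr)$, where $g_i=g_0$ for $i<0$
\STATE $x_t\gets\bigl(wx_0+\sum_{j=1}^tA_{t-j}s_j\bigr)\big/\bigl(w+\sum_{j=1}^tA_{t-j}\bigr)$
\ENDFOR
\RETURN $\bar x=\bigl(wx_0+\sum_{j=1}^Ts_j\bigr)/(w+T)$
\end{algorithmic}
\end{algorithm}

The method forms only convex combinations of vertices and of subgradients, so it is affine invariant. For $N=1$ and $w=0$ it is FW with step size $1/t$.

For the analysis, continue line 4 up to $t=T+N-1$ without adding new vertices, so that $x_{T+N-1}=\bar x$. Choose $g_t\in\partial f(x_t)$ at the extra points, and let $\ell_t(y)=f(x_t)+\ip{g_t}{y-x_t}$. Extend $x_t$, $g_t$ and $\ell_t$ to all $t\in\mathbb Z$ by repeating their first and last values. For any sequence $(z_t)$ define
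\[
(Hz)_t=\sum_ka_k\,(z_{t+k}-z_{t-1-k}).
\]

\begin{lemma}\label{lem:master}
Fix $y\in\R^n$ and let $\Omega=\max_t\ell_t(y)-\min_t\ell_t(y)$. Then
\[
(w+T)(f(\bar x)-f^*)\le w(f(x_0)-f^*)+\Omega\sum_k(2k+1)a_k+\sum_{t=1}^T\ip{(Hg)_t}{s_t-y}.
\]
\end{lemma}

We therefore want a kernel of mass one for which the antisymmetric operator $H$ is small. The harmonic weights
\[
b^{(N)}_k=\frac1{2k+1}-\frac1{2N}\quad(0\le k<N),\qquad B_N=\sum_kb^{(N)}_k,
\]
have logarithmic mass, while their antisymmetrization is a truncated Hilbert transform and has bounded norm.

\begin{lemma}\label{lem:kernel}
We have $B_N\ge\frac12\ln N+\frac14$ and $\sum_k(2k+1)b^{(N)}_k=N/2$. For all real $\theta$,
\[
\abs[\Big]{\sum_kb_k^{(N)}\bigl(e^{ik\theta}-e^{-i(k+1)\theta}\bigr)}\le\tfrac12\min\{\pi,N\abs\theta\}.
\]
\end{lemma}

\subsection{Convergence}
\begin{theorem}\label{thm:lip}
Run Algorithm \ref{alg:fwm} with $a=b^{(N)}/B_N$, $N\ge2$ and $w=0$. Take any Euclidean norm in which $\D$ lies in a ball of radius $R$ and all subgradients at points of $\D$ have dual norm at most $G$. Then
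\[
f(\bar x)-f^*\le\Bigl(\pi+\frac{8N}T\Bigr)\frac{GR}{\ln N}.
\]
For $N=\lceil T/\ln T\rceil$ the bound is $(\pi+o(1))GR/\ln T$.
\end{theorem}

For a general modulus we mix harmonic kernels of different lengths and restart. A \emph{stage} of length $2^J$ is a run of Algorithm \ref{alg:fwm} for $2^J$ iterations with
\begin{equation}\label{eq:mix}
w=\frac{2^J}3,\qquad a\ \propto\ \sum_{j=0}^J\frac{b^{(2^j)}}{\omega(2^{j-J})^2}.
\end{equation}
This kernel depends on the shape of $\omega$, but not on its scale or on the norm.

\begin{theorem}\label{thm:mod}
Let $\omega$ be a modulus and $T\ge4$. Start from $\LMO(g)$, where $g$ is a subgradient at $\LMO(0)$. Run stages of lengths $1,2,4,\dots,2^{\lfloor\log_2T\rfloor-2}$, each starting from the output of the previous one. This uses at most $T$ LMO calls and $T$ subgradients. For every $(f,\D)\in\Cl(\omega)$, the final point $\bar x$ satisfies
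\[
f(\bar x)-f^*\le C\,\epsilon_T(\omega).
\]
\end{theorem}

\section{Optimality}
One might hope to do better by choosing the linear surrogate more carefully, for instance through Chebyshev approximations or a Moreau envelope in a learned metric. The next theorem rules out every such strategy.

\begin{theorem}\label{thm:lower}
For every $T\ge2$ there is a random compact convex set $\D\subset\R^n$, with $n\le T^C$ and equipped with an LMO, for which the following hold.
\begin{enumerate}
\item[(a)] There is a fixed convex $f$ such that each realization of $\D$ admits a Euclidean norm in which $f$ is $G$-Lipschitz, $\D$ lies in a ball of radius $R$, and $GR\le\frac1\pi\ln T+C$. With probability at least $9/10$, any method making $T$ calls returns a point that is infeasible or has error at least $1-1/T$.
\item[(b)] For every modulus $\omega$ there is a fixed convex $f$ with $(f,\D)\in\Cl(\omega)$ for each realization of $\D$. With probability at least $9/10$, any method making $T$ calls returns a point that is infeasible or has error at least $c\,\epsilon_T(\omega)$.
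\end{enumerate}
\end{theorem}

The objective in (a) is a longest-path function on a tree, and the objective in (b) is a multiple of its Moreau envelope. The set $\D$ encodes a hidden path, and each call reveals at most one more node. The Euclidean norm that makes the problem easy depends on this path.

\begin{corollary}\label{cor:exp}
Consider all problems that have $GR\le1$ in some Euclidean norm. As $\epsilon\to0$, the least number of LMO calls with which a method finds a feasible point of error at most $\epsilon$ on each of them, with probability at least $1/2$, is
\[
\exp\bigl((\pi+o(1))/\epsilon\bigr).
\]
For affine invariant methods, this statement and the optimality of \eqref{eq:rate} remain true if the norm is required to be $\norm{\cdot}_2$.
\end{corollary}

\section{FWUA and Separable Functions}
The hard objective above couples many coordinates. We now show that the structural assumption of \cite{CL} removes the obstruction.

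\begin{assumption}\label{asm:sep}
The objective has the form $f(x)=\sum_{i=1}^nf_i(x_i)$, with each $f_i:\R\to\R$ convex and available to the method.
\end{assumption}

Under this assumption, the best uniform affine approximation on a box is found entry by entry. Its slope on $[u-\tau,u+\tau]$ is the secant slope \cite{CL},
\[
m_i(u,\tau)=\frac{f_i(u+\tau)-f_i(u-\tau)}{2\tau}.
\]
We let $m_i(u,0)$ be any subgradient of $f_i$ at $u$.

\subsection{Updating the neighborhoods}
The original FWUA uses one radius, proportional to the largest entry of the recent steps, and freezes it at a time that depends on the target accuracy. Algorithm \ref{alg:fwua} gives each entry its own radius, equal to a discounted root sum of squares of the past steps in that entry. It has no parameters.

\begin{algorithm}[h]
\caption{FWUA with entrywise neighborhoods}\label{alg:fwua}
\begin{algorithmic}[1]
\REQUIRE $f$ satisfying Assumption \ref{asm:sep}, $x_0\in\D$
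\STATE $\tau_0\gets0\in\R^n$
\FOR{$t=0,1,\dots$}
\STATE $\alpha_t\gets2/(t+2)$ and $\xi_{t,i}\gets m_i(x_{t,i},\tau_{t,i})$ for all $i$
\STATE $\Delta_t\gets\alpha_t(\LMO(\xi_t)-x_t)$ and $x_{t+1}\gets x_t+\Delta_t$
\STATE $\tau_{t+1,i}\gets\bigl((1-\alpha_t)^2\tau_{t,i}^2+\Delta_{t,i}^2\bigr)^{1/2}$ for all $i$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sep}
Let $f$ satisfy Assumption \ref{asm:sep}. For every modulus $\omega$ with $(f,\D)\in\Cl(\omega)$ and every $T\ge1$, Algorithm \ref{alg:fwua} satisfies
\[
f(x_T)-f^*\le C\,\frac{\omega(1/\sqrt T)}{\sqrt T}.
\]
Conversely, for every $\omega$ and $T$, the class $\Cl(\omega)$ contains a separable problem over a simplex on which every convex combination of $T$ vertices has error at least $c\,\omega(1/\sqrt T)/\sqrt T$.
\end{theorem}

In particular, if $f$ is $G$-Lipschitz and $\D$ has radius $R$ in some Euclidean norm, the error is at most $CGR/\sqrt T$. That norm need not be diagonal, although the algorithm adapts only entry by entry.

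\subsection{Discussion}
Table \ref{tbl:rates} evaluates the rates for several moduli. For $\omega(r)=r^\nu$, formula \eqref{eq:rate} is of order $T^{-\nu}\max\{\nu,1/\ln T\}$, uniformly in $\nu\in[0,1]$. Hence, for each fixed $\nu>0$, plain FW has the optimal order among affine invariant methods, even on Euclidean problems. For $\nu<1$, the improvement obtained by sliding \cite{OS} cannot be made affine invariant.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
\hline
Regularity & $\omega(r)$ & General $f$ & Separable $f$\\
\hline
Lipschitz & $1$ & $1/\ln T$ & $T^{-1/2}$\\
Log-continuous gradient & $1/\ln(e/r)$ & $1/\ln^2T$ & $T^{-1/2}/\ln T$\\
H\"older gradient & $r^\nu$ & $T^{-\nu}$ & $T^{-(1+\nu)/2}$\\
Smooth & $r$ & $1/T$ & $1/T$\\
\hline
\end{tabular}
\caption{Order of the error after $T$ calls when the Euclidean norm is unknown. The rates for general $f$ are optimal among all methods. The rates for separable $f$ are optimal among methods that return a convex combination of the oracle's answers.}\label{tbl:rates}
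\end{table}

\section{Conclusion}
We have found the optimal dimension-free rate of LMO methods that are not given a norm, for every bound on the uniform affine approximation error. Harmonic memory makes FW converge on all Lipschitz convex problems, and its logarithmic rate cannot be improved. Separability reduces the number of calls from exponential to quadratic in $GR/\epsilon$, and FWUA with entrywise neighborhoods realizes this gain. These are worst-case results, and we report no experiments. Algorithm \ref{alg:fwm} as stated stores $O(N)$ vectors, while Algorithm \ref{alg:fwua} stores a constant number. We leave open which other classes of objectives escape the lower bound.

\begin{thebibliography}{99}\small
\bibitem{AW} J. Abernethy and J.-K. Wang. On Frank-Wolfe and equilibrium computation. \emph{NeurIPS}, 2017.
\bibitem{Argyriou} A. Argyriou, M. Signoretto and J. Suykens. Hybrid conditional gradient-smoothing algorithms with applications to sparse and low rank regularization. In \emph{Regularization, Optimization, Kernels, and Support Vector Machines}, 2014.
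\bibitem{AGJ} A. d'Aspremont, C. Guzm\'an and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. \emph{SIAM J. Optim.}, 2018.
\bibitem{Assos} A. Assos, I. Attias, Y. Dagan, C. Daskalakis and M. Fishelson. Online learning and solving infinite games with an ERM oracle. \emph{COLT}, 2023.
\bibitem{Bullins} B. Bullins, C. Guzm\'an, D. Mart\'inez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
\bibitem{CL} E. Cheung and Y. Li. Nonsmooth Frank-Wolfe using uniform affine approximations. arXiv:1710.05776, 2017.
\bibitem{Cutkosky} A. Cutkosky. Anytime online-to-batch, optimism and acceleration. \emph{ICML}, 2019.
\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{FHU} H. Fichtenberger, M. Henzinger and J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. \emph{ICML}, 2023.
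\bibitem{FRS} D. Foster, A. Rakhlin and K. Sridharan. ZigZag: a new approach to adaptive online learning. \emph{COLT}, 2017.
\bibitem{HK} E. Hazan and T. Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem{Jaggi} M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. \emph{ICML}, 2013.
\bibitem{KP} S. Kwapie\'n and A. Pe\l czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.}, 1970.
\bibitem{Lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{Mathias} R. Mathias. The Hadamard operator norm of a circulant and applications. \emph{SIAM J. Matrix Anal. Appl.}, 1993.
\bibitem{Nesterov} Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. \emph{Math. Program.}, 2018.
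\bibitem{NS} Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 2015.
\bibitem{OS} Y. Ouyang and T. Squires. Universal conditional gradient sliding for convex optimization. arXiv:2103.11026, 2021.
\bibitem{Ravi} S. Ravi, M. Collins and V. Singh. A deterministic nonsmooth Frank Wolfe algorithm with coreset guarantees. \emph{INFORMS J. Optim.}, 2019.
\bibitem{Thek} K. Thekumparampil, P. Jain, P. Netrapalli and S. Oh. Projection efficient subgradient method and optimal nonsmooth Frank-Wolfe method. \emph{NeurIPS}, 2020.
\bibitem{White} D. J. White. Extension of the Frank-Wolfe algorithm to concave nondifferentiable objective functions. \emph{J. Optim. Theory Appl.}, 1993.
\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{Yurtsever} A. Yurtsever, O. Fercoq, F. Locatello and V. Cevher. A conditional gradient framework for composite convex minimization with applications to semidefinite programming. \emph{ICML}, 2018.
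\end{thebibliography}

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{S.\arabic{theorem}}

\subsection*{Proof of Lemma \ref{lem:slopes}}
(a) Let $\ell$, with slope $\xi$, be a best affine approximation on the ball of radius $r$ around $(y+z)/2$. If $\norm h=r/2$, then $y$ and $y+h$ lie in this ball, so
\[
\ip{g-\xi}{h}\le(f-\ell)(y+h)-(f-\ell)(y)\le2E(r).
\]
Hence $\norm{g-\xi}_*\le4\omega(r)$. The same bound holds for $g'$.

(b) On a ball of radius $r$, the tangent at the center has error at most $r\omega(r)$. \qed

\subsection*{Proof of Lemma \ref{lem:master}}
Let $W_t=w+\sum_{j=1}^{\min(t,T)}A_{t-j}$. For $1\le t\le T+N-1$,
\[
W_t=W_{t-1}+\sum_{j=1}^Ta_{t-j},\qquad W_tx_t=W_{t-1}x_{t-1}+\sum_{j=1}^Ta_{t-j}s_j.
\]
Since $\ell_t$ is affine, $\ell_t\le f$ and $\ell_t(x_t)=f(x_t)$, it follows that
\[
W_tf(x_t)\le W_{t-1}f(x_{t-1})+\sum_{j=1}^Ta_{t-j}\ell_t(s_j).
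\]
Summing over $t$ gives
\[
(w+T)f(\bar x)\le wf(x_0)+\sum_{j=1}^T\sum_ka_k\ell_{j+k}(s_j).
\]
The point $s_j$ minimizes over $\D$ the affine function $\sum_ka_k\ell_{j-1-k}$, which lies below $f$. Thus $\sum_ka_k\ell_{j-1-k}(s_j)\le f^*$, and
\[
(w+T)(f(\bar x)-f^*)\le w(f(x_0)-f^*)+\sum_{j=1}^T(H\ell)_j(s_j).
\]
Put $\beta_t=\ell_t(y)$. Then $(H\ell)_j(s_j)=(H\beta)_j+\ip{(Hg)_j}{s_j-y}$. For each $k$, the intercepts telescope:
\[
\sum_{j=1}^T(\beta_{j+k}-\beta_{j-1-k})=\sum_{t=T-k}^{T+k}\beta_t-\sum_{t=-k}^k\beta_t\le(2k+1)\Omega.
\]
Multiplying by $a_k$ and summing over $k$ completes the proof. \qed

\subsection*{Proof of Lemma \ref{lem:kernel}}
Comparison with an integral gives
\[
B_N=\frac12+\sum_{k=1}^{N-1}\frac1{2k+1}\ge\frac12+\frac12\ln\frac{2N+1}3\ge\frac12\ln N+\frac14.
\]
Also $\sum_k(2k+1)b^{(N)}_k=N-N^2/(2N)=N/2$.

The absolute value in the lemma equals $2\abs{P(\theta/2)}$, where
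\[
P(\phi)=\sum_{k=0}^{N-1}\Bigl(1-\frac{2k+1}{2N}\Bigr)\frac{\sin((2k+1)\phi)}{2k+1}.
\]
This is a Fej\'er mean of the Fourier series of $\frac\pi4\operatorname{sign}(\sin\phi)$. The Fej\'er kernel is nonnegative with mean one, so $\abs P\le\pi/4$. Finally, $\abs{\sin u}\le\abs u$ gives $\abs{P(\phi)}\le N\abs\phi/2$. \qed

\subsection*{Proof of Theorem \ref{thm:lip}}
Apply Lemma \ref{lem:master} with $y$ the center of the ball. The values of $f$ on $\D$ differ by at most $2GR$, and $\abs{\ip{g_t}{y-x_t}}\le GR$. Hence $\Omega\le4GR$, and by Lemma \ref{lem:kernel},
\[
\Omega\sum_k(2k+1)a_k\le\frac{4GRN}{\ln N}.
\]
The dual norm is Euclidean. By Parseval's identity and Lemma \ref{lem:kernel}, the norm of $H$ on square-summable sequences of vectors is at most $\pi/(2B_N)\le\pi/\ln N$. The values $(Hg)_1,\dots,(Hg)_T$ involve at most $T+2N$ of the $g_t$. Replacing the others by zero and applying the Cauchy--Schwarz inequality, we get
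\[
\sum_{t=1}^T\ip{(Hg)_t}{s_t-y}\le R\sqrt T\cdot\frac\pi{\ln N}\cdot G\sqrt{T+2N}\le\frac{\pi GR\,(T+N)}{\ln N}.
\]
Add the two bounds, divide by $T$, and use $\pi+4<8$. \qed

\subsection*{Proof of Theorem \ref{thm:mod}}
Fix a norm as in Definition \ref{def:class}. We first analyze one stage.

\begin{lemma}\label{lem:stage}
A stage of length $T=2^J$ started at $x_0$ returns $\bar x$ with
\[
f(\bar x)-f^*\le\tfrac14(f(x_0)-f^*)+C\epsilon_T(\omega).
\]
\end{lemma}

\begin{proof}
For $0\le j\le J$ write
\[
\omega_j=\omega(2^{j-J}),\qquad q_j=\omega_j^{-2},\qquad Q=\sum_j(j+1)q_j=\epsilon_T(\omega)^{-2}.
\]
The kernel \eqref{eq:mix} is $a=Z^{-1}\sum_jq_jb^{(2^j)}$ with $Z=\sum_jq_jB_{2^j}$, and its length is $N=T$. Lemma \ref{lem:kernel} gives $B_{2^j}\ge(j+1)/4$, so $Z\ge Q/4$. Apply Lemma \ref{lem:master} with $y=x_0$. Since $w/(w+T)=1/4$, it suffices to bound each of its last two terms by $CT/\sqrt Q$.

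\emph{The intercept term.} By Lemma \ref{lem:slopes}(a),
\[
0\le f(x_0)-\ell_t(x_0)\le\ip{g_0-g_t}{x_0-x_t}\le8\omega(1),
\]
so $\Omega\le8\omega(1)$. Let $\lambda_j=2^{j-J}\omega(1)$. The definition of a modulus gives $\omega_j\ge\max\{\lambda_j,\omega_0\}$. Therefore
\[
\Omega\sum_k(2k+1)a_k\le\frac{4T}Z\sum_j\frac{\lambda_j}{\max\{\lambda_j,\omega_0\}^2}\le\frac{16T}{Z\omega_0}\le\frac{64T}{\sqrt Q}.
\]
Here we summed two geometric series and used $\omega_0^{-2}\le Q$.

\emph{The spectrum of the subgradients.} Each step has length at most $1/w=3/T$. For $1\le k\le2^j$, Lemma \ref{lem:slopes}(a) thus gives
\[
\norm{g_{t+k}-g_t}_*\le8\omega(\min\{1,3k/T\})\le24\omega_j.
\]
This difference is nonzero for at most $3T$ values of $t$, so
\begin{equation}\label{eq:incr}
\sum_{t\in\mathbb Z}\norm{g_{t+k}-g_t}_*^2\le CT/q_j\qquad(1\le k\le2^j).
\end{equation}
The sequence $d_t=g_t-g_{t-1}$ has finite support. Extending $\norm{\cdot}_*$ to complex vectors as a Hermitian norm, define a measure on $[-\pi,\pi]\setminus\{0\}$ by
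\[
d\mu(\theta)=\frac{\norm{\sum_td_te^{-it\theta}}_*^2}{\abs{1-e^{-i\theta}}^2}\,\frac{d\theta}{2\pi}.
\]
If $(\kappa_k)$ has finite support and sum zero, then $t\mapsto\sum_k\kappa_kg_{t+k}$ has finite support, and its first difference is $\sum_k\kappa_kd_{t+k}$. Parseval's identity then reads
\begin{equation}\label{eq:pars}
\sum_t\norm[\Big]{\sum_k\kappa_kg_{t+k}}_*^2=\int\abs[\Big]{\sum_k\kappa_ke^{ik\theta}}^2d\mu(\theta).
\end{equation}
Let $\chi_j(\theta)=\min\{1,2^j\abs\theta\}$. For $\abs\theta\le\pi$,
\[
2^{-j}\sum_{k=1}^{2^j}\abs{e^{ik\theta}-1}^2\ge c\,\chi_j(\theta)^2.
\]
Indeed, if $2^j\abs\theta\ge2\pi$, then $\abs{\sum_{k=1}^{2^j}\cos k\theta}\le\pi/\abs\theta\le2^{j-1}$, and the left side is at least $1$. Otherwise each term with $k\le\max\{1,2^{j-1}\}$ is at least $(2k\theta/\pi)^2$. Averaging \eqref{eq:incr} over $k$ and using \eqref{eq:pars}, we obtain
\begin{equation}\label{eq:spec}
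\int\chi_j^2\,d\mu\le CT/q_j.
\end{equation}

\emph{The main term.} By Lemma \ref{lem:kernel}, the Fourier multiplier of $H$ is at most $2Z^{-1}\sum_jq_j\chi_j$ in absolute value. Split this sum into the indices with $2^j\abs\theta\le1$ and the rest. For $l\le j$ in the first group, $\chi_l\chi_j=2^{l-j}\chi_j^2$. For $l\le j$ in the second group, $\chi_l\chi_j=\chi_l^2$. Hence
\[
\Bigl(\sum_jq_j\chi_j\Bigr)^2\le4\sum_{l\le j}q_lq_j\bigl(2^{l-j}\chi_j^2+\chi_l^2\bigr).
\]
By \eqref{eq:spec}, the integral of the right side is at most
\[
CT\sum_{l\le j}\bigl(2^{l-j}q_l+q_j\bigr)\le3CTQ.
\]
So \eqref{eq:pars} gives $\sum_t\norm{(Hg)_t}_*^2\le CTQ/Z^2\le CT/Q$. Since $\norm{s_t-x_0}\le1$, the Cauchy--Schwarz inequality yields $\sum_{t=1}^T\ip{(Hg)_t}{s_t-x_0}\le CT/\sqrt Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mod}]
Let $Q_J=\epsilon_{2^J}(\omega)^{-2}$. For $J\ge1$, in the notation above, $Q_{J-1}=\sum_{j=1}^Jjq_j$ and $q_0\le4q_1$. Thus $Q_J\le6Q_{J-1}$, that is,
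\begin{equation}\label{eq:double}
\epsilon_{2^{J-1}}(\omega)\le\sqrt6\,\epsilon_{2^J}(\omega).
\end{equation}
Let $x^*$ be a minimizer and let $x=\LMO(g)$ be the starting point. For $g'\in\partial f(x)$,
\[
f(x)-f^*\le\ip{g'}{x-x^*}\le\ip{g'-g}{x-x^*}\le8\omega(1)=8\epsilon_1(\omega).
\]
Since $\sqrt6/4<1$, induction with Lemma \ref{lem:stage} and \eqref{eq:double} shows that the error after the stage of length $2^M$ is at most $C\epsilon_{2^M}(\omega)$. For $M=\lfloor\log_2T\rfloor-2$ this is at most $6C\epsilon_T(\omega)$. The number of calls to each oracle is at most $2^{M+1}+1\le T$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:lower}}
\paragraph{The construction.} Put
\[
\gamma=\frac1{100T^3},\qquad\mu=\frac{\gamma^2}2,\qquad K=\Bigl\lceil\frac{20(T+1)^2}{\gamma^2}\Bigr\rceil.
\]
Take a rooted $K$-ary tree with levels $1,\dots,T+1$ below the root. Assign to each non-root node $v$ a vector $u_v$ with $\norm{u_v}_2=1$, such that different levels lie in orthogonal coordinate blocks and $\abs{\ip{u_v}{u_{v'}}}\le\mu$ for distinct nodes of the same level. Such vectors exist in blocks of dimension $O(\mu^{-2}T\ln K)$, by Hoeffding's inequality and a union bound for normalized random sign vectors. The total dimension is $n\le T^C$.

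Let $\G$ be the convex hull of the vectors $\sum_{j=1}^Tu_{p_j}$, where $(p_1,\dots,p_T)$ ranges over the downward paths through levels $1,\dots,T$. Every $g\in\G$ has $\norm g_2^2\le T$. For $\kappa\ge0$ define the convex function
\[
f_\kappa(x)=\max_{g\in\G}\Bigl(\ip gx-\frac\kappa2\norm g_2^2\Bigr).
\]
These objects are fixed and known to the method.

Now draw a uniformly random downward path $(v_1,\dots,v_{T+1})$ and abbreviate $u_j=u_{v_j}$. These vectors are orthonormal. Set
\[
\D=\conv\bigcup_{j=1}^{T+1}\{x:\norm{x-u_j}_2\le\eta_j\},\qquad\eta_j=3\gamma(T+1-j).
\]
Every point of $\D$ has the form
\begin{equation}\label{eq:form}
\sum_j\lambda_ju_j+z,\qquad\lambda\text{ a probability vector},\quad\norm z_2\le\eta_1=0.03/T^2.
\end{equation}
On a query $\xi\ne0$, the oracle returns $u_j-\eta_j\xi/\norm\xi_2$ for the least $j$ that minimizes $\ip\xi{u_j}-\eta_j\norm\xi_2$. On $\xi=0$ it returns $u_1$. This is an exact LMO for $\D$.

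\begin{lemma}\label{lem:hide}
With probability at least $9/10$, the output $\hat x$ of a method making $T$ calls either lies outside $\D$ or satisfies
\[
f_\kappa(\hat x)-\min_\D f_\kappa\ge1-\frac1{10T}-\frac{\kappa T}2.
\]
\end{lemma}

\begin{proof}
For any $\xi$, at most $2/\gamma^2$ nodes of a given level have $\abs{\ip\xi{u_v}}>\gamma\norm\xi_2$. Indeed, if $k$ nodes do, then a suitably signed sum of their vectors has squared length at least $k^2\gamma^2$ and at most $k+k^2\gamma^2/2$.

Fix the random bits of the method. Run it against a truncated oracle, which at call $t$ minimizes only over $j\le t$. Let $\xi_1,\dots,\xi_T$ be the queries and $\xi_{T+1}$ the output of this run. Then $\xi_t$ is determined by $v_1,\dots,v_{t-1}$. Given those nodes, each $v_j$ with $j\ge t$ is uniform on a set of at least $K$ nodes. By a union bound, with probability at least $1-2(T+1)^2/(K\gamma^2)\ge9/10$,
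\begin{equation}\label{eq:good}
\abs{\ip{\xi_t}{u_j}}\le\gamma\norm{\xi_t}_2\qquad\text{for all }1\le t\le j\le T+1.
\end{equation}
Assume \eqref{eq:good}. For $j>t$ we have $\eta_t-\eta_j\ge3\gamma$, so index $t$ is strictly better than index $j$ on a nonzero query $\xi_t$. By induction on $t$, the true oracle and the truncated one give the same answers. Hence $\hat x=\xi_{T+1}$.

Suppose $\hat x\in\D$, and write it as in \eqref{eq:form}. Then $\norm{\hat x}_2\le2$, so \eqref{eq:good} gives $\lambda_{T+1}\le2\gamma+\eta_1$. The vector $g=\sum_{j\le T}u_j$ lies in $\G$, and
\[
\ip g{\hat x}\ge1-2\gamma-\eta_1-\eta_1\sqrt T\ge1-\frac1{10T}.
\]
On the other hand, $u_{T+1}\in\D$ is orthogonal to $\G$, so $\min_\D f_\kappa\le0$.
\end{proof}

\paragraph{The hidden norms.} Define $P:\R^n\to\R^{T+1}$ by $(Pg)_j=\ip g{u_j}$. Let $\mathbf 1_i\in\R^{T+1}$ have ones in its first $i$ entries and zeros elsewhere. Two paths in a tree never meet again after they separate. Hence each generating vector $g$ of $\G$ satisfies
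\begin{equation}\label{eq:prefix}
Pg=\mathbf 1_i+e\qquad\text{for some }0\le i\le T\text{ and }\norm e_1\le T\mu.
\end{equation}
Given a Euclidean norm $\norm{\cdot}_\circ$ on $\R^{T+1}$, we define a Euclidean norm on $\R^n$ through its dual,
\begin{equation}\label{eq:dual}
\norm g_*^2=\norm{Pg}_\circ^2+\norm g_2^2/T^2.
\end{equation}
Suppose $\abs{F_j}\le\rho\norm F_\circ$ for all $F\in\R^{T+1}$ and all $j$. Then $\norm{u_j}\le\rho$. Also $\norm z\le T\norm z_2$ for all $z$. By \eqref{eq:form},
\begin{equation}\label{eq:radius}
\D\subseteq\{x:\norm x\le\rho+0.03/T\}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}(a)]
Take $f=f_0$. The numbers $\beta_k=\binom{2k}k4^{-k}$ are the Taylor coefficients of $(1-z)^{-1/2}$, and $\beta_k^2\le1/(\pi k)$ for $k\ge1$. Let $S$ be the upper triangular matrix of order $T+1$ with $S_{ji}=\beta_{i-j}$ for $j\le i$. Then $S^2$ is the upper triangular matrix of ones, whose $i$th column is $\mathbf 1_i$. All rows and columns of $S$ have length at most $\rho$, where
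\[
\rho^2=\sum_{k=0}^T\beta_k^2\le1+\frac{1+\ln T}\pi.
\]
Put $\norm F_\circ=\norm{S^{-1}F}_2$. The bound on the rows gives $\abs{F_j}\le\rho\norm F_\circ$, and the bound on the columns gives $\norm{\mathbf 1_i}_\circ\le\rho$. Each coordinate vector is a difference $\mathbf 1_i-\mathbf 1_{i-1}$, so $\norm e_\circ\le2\rho\norm e_1$ for all $e$. By \eqref{eq:prefix}--\eqref{eq:radius}, we may take
\[
G=\rho(1+2T\mu)+T^{-1/2},\qquad R=\rho+0.03/T.
\]
Thus $GR\le\frac1\pi\ln T+C$. Lemma \ref{lem:hide} with $\kappa=0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(b)]
Let $J=\lfloor\log_2T\rfloor$, $\omega_l=\omega(2^{l-J})$ and $\epsilon=\epsilon_T(\omega)$. Note that $\epsilon\le\omega_0$. Define weights $p_0,\dots,p_J$ by
\[
\frac1{p_j}=2^{-j/2}+\epsilon^2\sum_{j/8\le l\le J}\omega_l^{-2}.
\]
They satisfy
\begin{equation}\label{eq:weights}
p_j\le2^{j/2},\qquad\sum_j\frac1{p_j}\le12,\qquad\sum_{j\le\min\{4i,J\}}p_j\le\frac{8\omega_i^2}{\epsilon^2}\quad(0\le i\le J).
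\end{equation}
For the second bound, each $l$ is counted at most $8(l+1)$ times, and $\sum_j2^{-j/2}<4$. For the third, if $j\le4i$, then the sum defining $1/p_j$ contains all $l\in[i/2,i]$. There are at least $(i+1)/2$ such $l$, so $p_j\le2\omega_i^2/((i+1)\epsilon^2)$.

Partition $[-\pi,\pi]$ into $I_j=\{\pi2^{-j-1}<\abs\theta\le\pi2^{-j}\}$ for $j<J$ and $I_J=\{\abs\theta\le\pi2^{-J}\}$. Each $I_j$ has measure at most $2\pi2^{-j}$. With $\hat F(\theta)=\sum_tF_te^{-it\theta}$, put
\[
\norm F_\circ^2=16\sum_{j=0}^Jp_j2^{-j}\int_{I_j}\abs{\hat F}^2d\theta.
\]
Fourier inversion and two applications of the Cauchy--Schwarz inequality give
\[
\abs{F_t}\le\frac1{4\sqrt{2\pi}}\Bigl(\sum_j\frac1{p_j}\Bigr)^{1/2}\norm F_\circ\le0.4\norm F_\circ.
\]
By \eqref{eq:radius}, $\D$ has diameter at most $1$.

Take $\kappa=1/T$. The function $f_\kappa$ is the conjugate of a $\kappa$-strongly convex function with domain $\G$. It is therefore differentiable with gradients in $\G$, and $h=\nabla f_\kappa(y)-\nabla f_\kappa(z)$ satisfies $\kappa\norm h_2^2\le\ip h{y-z}$. Let $r=\norm{y-z}\in(0,1]$, and write
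\[
X=\norm h_*,\qquad Y=\norm h_2^2\le4T,\qquad k=2^Jr.
\]
Then $Y\le TXr\le2kX$. We claim that
\begin{equation}\label{eq:claim}
X\le C\omega(r)/\epsilon.
\end{equation}

By \eqref{eq:prefix} and convexity, each $g\in\G$ satisfies
\[
\abs{\widehat{Pg}(\theta)}\le\min\{T,\pi/\abs\theta\}+1\le3\cdot2^j\qquad(\theta\in I_j).
\]
Thus $\int_{I_j}\abs{\widehat{Ph}}^2\le C2^j$. The same integral is at most $2\pi Y$, by Parseval's identity and the orthonormality of the $u_j$. Substituting in \eqref{eq:dual},
\begin{equation}\label{eq:X}
X^2\le C\sum_{j=0}^Jp_j\min\{1,2^{-j}Y\}+C\min\{1,Y\}.
\end{equation}
Since $p_j\le2^{j/2}$, this implies $X^2\le CY\le CkX$. Hence $X\le Ck$ and $Y\le Ck^2$.

If $k<1$, then $\omega(r)\ge k\omega_0\ge k\epsilon$, which proves \eqref{eq:claim}. If $k\ge1$, let $i=\lfloor\log_2k\rfloor\le J$. Then $Y\le C4^i$ and $\omega_i\le\omega(r)$. By \eqref{eq:weights} and \eqref{eq:X},
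\[
X^2\le\frac{C\omega_i^2}{\epsilon^2}+C4^i\sum_{j>4i}2^{-j/2}+C\le\frac{C\omega(r)^2}{\epsilon^2},
\]
where the last step uses $\omega_i\ge\epsilon$. This proves \eqref{eq:claim} in both cases.

By \eqref{eq:claim} and Lemma \ref{lem:slopes}(b), the function $f=c\epsilon f_{1/T}$ satisfies $(f,\D)\in\Cl(\omega)$ for a small absolute constant $c$. Lemma \ref{lem:hide} gives error at least $0.45\,c\epsilon$.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:exp}}
The upper bound is Theorem \ref{thm:lip}, with one extra call to obtain $x_0$. For the lower bound, divide the function of Theorem \ref{thm:lower}(a) by $\frac1\pi\ln T+C$. For any method, some realization of $\D$ makes the output infeasible, or of error at least $(1-1/T)/(\frac1\pi\ln T+C)$, with probability at least $9/10$. Success therefore requires $\ln T\ge(\pi-o(1))/\epsilon$.

Every Euclidean norm becomes $\norm{\cdot}_2$ after a linear change of variables. Such a change does not affect the error of an affine invariant method, which gives the last statement. \qed

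\subsection*{Proof of Theorem \ref{thm:sep}}
Fix a norm as in Definition \ref{def:class}, and write $D_hf(y)=f(y+h)+f(y-h)-2f(y)$. For a positive integer $k$,
\begin{equation}\label{eq:second}
D_{kh}f(y)=\sum_{\abs j<k}(k-\abs j)\,D_hf(y+jh),
\end{equation}
and the coefficients sum to $k^2$. Second differences of affine functions vanish, so $D_hf(y)\le4E(r)$ when $\norm h\le r$. Applying \eqref{eq:second} to $h/k$ with $k=\lceil\norm h/r\rceil$ gives, for all $h$,
\begin{equation}\label{eq:DE}
D_hf(y)\le8\bigl(1+\norm h^2/r^2\bigr)E(r).
\end{equation}

For $\tau\ge0$ let $\delta_i(\tau)=\sup_uD_\tau f_i(u)$, which is finite by \eqref{eq:DE}. This function is nonnegative, convex and zero at $0$, so $\delta_i(\tau)/\tau$ is nondecreasing. By \eqref{eq:second}, $\delta_i(k\tau)\le k^2\delta_i(\tau)$, and hence
\begin{equation}\label{eq:quasi}
\delta_i(\sigma)/\sigma^2\le4\delta_i(\tau)/\tau^2\qquad(0<\tau\le\sigma).
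\end{equation}
As in \cite{CL}, we use a smoothing whose derivative is the secant slope. Let
\[
\varphi_i(u,\tau)=\frac1{2\tau}\int_{-\tau}^\tau f_i(u+v)\,dv,\qquad\varphi_i(u,0)=f_i(u).
\]
This function is convex in $u$, with subgradient $m_i(u,\tau)$. For $\tau>0$ we have $\tau\,\partial_\tau\varphi_i=\frac12(f_i(u+\tau)+f_i(u-\tau))-\varphi_i$. The Hermite--Hadamard inequality therefore gives
\begin{equation}\label{eq:HH}
f_i(u)\le\varphi_i(u,\tau)\le f_i(u)+\frac{\delta_i(\tau)}2,\qquad0\le\partial_\tau\varphi_i(u,\tau)\le\frac{\delta_i(\tau)}{2\tau}.
\end{equation}

\begin{lemma}\label{lem:step}
Let $\tau\ge0$, $\Delta\ne0$ and $\sigma=\sqrt{\tau^2+\Delta^2}$. Then
\[
\varphi_i(u+\Delta,\sigma)\le\varphi_i(u,\tau)+m_i(u,\tau)\Delta+12\,\delta_i(\sigma)\Delta^2/\sigma^2.
\]
\end{lemma}

\begin{proof}
We drop the index $i$. For $a>0$, any two subgradients of $f$ on $[u-a,u+a]$ differ by at most
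\begin{equation}\label{eq:osc}
\frac{f(u+2a)-f(u+a)}a-\frac{f(u-a)-f(u-2a)}a\le\frac{\delta(2a)}a\le\frac{4\delta(a)}a.
\end{equation}
Let $B=\varphi(u+\Delta,\tau)-\varphi(u,\tau)-m(u,\tau)\Delta$.

Suppose $\abs\Delta\le\tau$. By \eqref{eq:osc}, $m(\cdot,\tau)$ is $2\delta(\tau)/\tau^2$-Lipschitz. Hence $B\le\delta(\tau)\Delta^2/\tau^2\le2\delta(\sigma)\Delta^2/\sigma^2$.

Suppose $\abs\Delta>\tau$. Between $u$ and $u+\Delta$, the slopes of $\varphi(\cdot,\tau)$ are averages of subgradients of $f$ on $[u-2\sigma,u+2\sigma]$. By \eqref{eq:osc} they differ by at most $8\delta(\sigma)/\sigma$. Hence $B\le8\delta(\sigma)\abs\Delta/\sigma\le8\sqrt2\,\delta(\sigma)\Delta^2/\sigma^2$.

Finally, by \eqref{eq:HH}, enlarging $\tau$ to $\sigma$ adds at most $(\sigma-\tau)\delta(\sigma)/(2\sigma)\le\delta(\sigma)\Delta^2/(2\sigma^2)$. The lemma follows since $8\sqrt2+\frac12<12$.
\end{proof}

Let $W_t=t(t+1)/2$, so that $W_{t+1}(1-\alpha_t)=W_t$ and $W_{t+1}\alpha_t=t+1$. By line 5 of Algorithm \ref{alg:fwua}, the numbers $\rho_{t,i}=W_t\tau_{t,i}$ satisfy
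\begin{equation}\label{eq:rho}
\rho_{t+1,i}^2=\rho_{t,i}^2+W_{t+1}^2\Delta_{t,i}^2.
\end{equation}
The next lemma compares the box chosen by the algorithm with a ball of the unknown norm.

\begin{lemma}\label{lem:box}
For $t\ge1$, the sum $S_t=\sum_i\delta_i(\tau_{t,i})$ is at most $80\,E(1/\sqrt t)$.
\end{lemma}

\begin{proof}
Let $V=W_t^{-1}\sum_{j=0}^{t-1}\zeta_jW_{j+1}\Delta_j$, where the $\zeta_j$ are independent standard Gaussians. By \eqref{eq:rho}, $V_i$ is Gaussian with variance $\tau_{t,i}^2$. The norm is Euclidean and $\norm{W_{j+1}\Delta_j}\le j+1$, so
\[
\mathbb E\norm V^2\le W_t^{-2}\sum_{j=1}^tj^2\le2/t.
\]
By \eqref{eq:DE}, $\mathbb E\,D_Vf(y)\le24E(1/\sqrt t)$ for every $y$.

By separability, $D_Vf(y)=\sum_iD_{V_i}f_i(y_i)$. Each term is nonnegative and nondecreasing in $\abs{V_i}$, and $\abs{V_i}\ge\tau_{t,i}$ with probability at least $0.3$. Thus
\[
0.3\sum_iD_{\tau_{t,i}}f_i(y_i)\le24E(1/\sqrt t).
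\]
Now take the supremum over each $y_i$ separately.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Let $\Phi_t=\sum_i\varphi_i(x_{t,i},\tau_{t,i})\ge f(x_t)$, and let $x^*$ be a minimizer. The definition of the LMO, convexity and \eqref{eq:HH} give
\[
\ip{\xi_t}{\Delta_t}\le\alpha_t\ip{\xi_t}{x^*-x_t}\le\alpha_t\bigl(f^*+S_t/2-\Phi_t\bigr),
\]
where $S_0=0$. We have $\tau_{t+1,i}\le(\tau_{t,i}^2+\Delta_{t,i}^2)^{1/2}$, and $\varphi_i$ is nondecreasing in $\tau$. So Lemma \ref{lem:step} and \eqref{eq:quasi} yield
\[
\Phi_{t+1}\le\Phi_t+\ip{\xi_t}{\Delta_t}+48\sum_i\delta_i(\tau_{t+1,i})\frac{\Delta_{t,i}^2}{\tau_{t+1,i}^2}.
\]
Here and below, entries with $\tau_{t+1,i}=0$ have $\Delta_{t,i}=0$ and are omitted. By \eqref{eq:rho}, $\Delta_{t,i}^2/\tau_{t+1,i}^2\le2(\rho_{t+1,i}-\rho_{t,i})/\rho_{t+1,i}$. Multiplying by $W_{t+1}$ and summing over $t<T$, we obtain
\begin{equation}\label{eq:sum}
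W_T(\Phi_T-f^*)\le\sum_{t=1}^{T-1}tS_t+96\sum_{t=1}^T\sum_i\frac{\delta_i(\tau_{t,i})}{\tau_{t,i}}(\rho_{t,i}-\rho_{t-1,i}).
\end{equation}

Split the last sum into blocks $L\le t<2L$, where $L=1,2,4,\ldots\le T$. The algorithm does not depend on $T$, so its iterates up to time $2T$ are defined. Since $\rho_{t,i}$ is nondecreasing and $W_{2L}\le4W_L$, within a block we have $\tau_{t,i}\le4\tau_{2L,i}$. Hence
\[
\frac{\delta_i(\tau_{t,i})}{\tau_{t,i}}\le\frac{\delta_i(4\tau_{2L,i})}{4\tau_{2L,i}}\le\frac{4\delta_i(\tau_{2L,i})}{\tau_{2L,i}}.
\]
The increments of $\rho_{t,i}$ in the block sum to at most $W_{2L}\tau_{2L,i}$. The block therefore contributes at most $4W_{2L}S_{2L}$ to the double sum.

By Lemma \ref{lem:box} and the monotonicity of $\omega(r)/r$, for $1\le t\le2T$ we have
\[
tS_t\le M:=80\sqrt{2T}\,\omega\bigl(1/\sqrt{2T}\bigr).
\]
Thus $W_{2L}S_{2L}\le2LM$, and the right side of \eqref{eq:sum} is at most $CTM$. Dividing by $W_T\ge T^2/2$ proves the upper bound.

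The converse is the usual sparsity argument \cite{Jaggi,Lan}. Let $n=2T$, $r_0=1/\sqrt n$ and $\D=\{x\ge0:\sum_ix_i=1/2\}$. Put
\[
f(x)=\frac{\omega(r_0)}{2\sqrt n}\sum_i\psi\Bigl(x_i-\frac1{2n}\Bigr),\qquad\psi(0)=0,\quad\psi'(u)=\max\{-1,\min\{1,nu\}\}.
\]
If $\norm{y-z}_2=r\le1$, then $\norm{\nabla f(y)-\nabla f(z)}_2\le\omega(r_0)\min\{1,r/r_0\}\le\omega(r)$. By Lemma \ref{lem:slopes}(b), $(f,\D)\in\Cl(\omega)$. Clearly $f^*=0$. A convex combination of $T$ vertices has at least $n/2$ zero entries, and $\psi(-1/(2n))=1/(8n)$. Its error is therefore at least
\[
\frac{r_0\,\omega(r_0)}{32}\ge\frac{\omega(1/\sqrt T)}{64\sqrt T}.\qedhere
\]
\end{proof}

\end{document}
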